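# The Value of a Shared Failure Budget for Private Noise on Discrete Finite Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic differential privacy lets noise break its likelihood-ratio constraint with probability $\delta$, on a set that may depend on the neighboring dataset. The integer program of Kadam et al. for modulo noise charges all neighbors to one such set. This paper determines what a shared budget of this kind is worth. Noise that meets the $\epsilon_0$ constraint outside one set of probability $\delta$ lies within total variation distance $\delta/(1-e^{\epsilon_0-\epsilon})$ of purely $\epsilon$-private noise, for every $\epsilon>\epsilon_0$. Noise with maximal leakage $\mathcal L$ over a single neighborhood lies within $(e^{\mathcal L}-1)/(e^\epsilon-1)$. Both bounds are exact in the worst case, and neither depends on the modulus, the dimension or the number of neighbors. They follow from one theorem, which also covers approximate privacy and which fails for noncommutative groups. As an application, the least pure budget that keeps every entry of a vector query within tolerance is found up to an additive constant independent of the number of entries.

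**Keywords:** Differential Privacy; Modulo Noise; Maximal Leakage; Sumsets; Vector Queries

## 1 Introduction

Differential privacy (DP) protects a record by making the published answer almost equally likely on neighboring datasets [2]. Many answers come from a finite list, such as a count, an hour or a category. Kadam et al. [1] number the answers $0,\dots,n$ and add noise modulo $n+1$. They choose its probability mass function (PMF) by a mixed integer linear program (MILP), under probabilistic DP (PDP) [3].

Their program has $3(n+1)$ variables however many shifts a record can cause, because one vector $y_\eta$ records the failures of all shifts. Every feasible PMF therefore has a *single* exceptional set of probability at most $\delta$, whereas PDP permits a different set for each shift. This suggests the question studied here: **how far from pure privacy can noise be if all its failures are paid from one shared budget?**

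One might expect the answer to grow with the number of shifts. Raising a mass to remove a violation creates new violations at its neighbors, and these spread further. We show that the spreading can be controlled without any such dependence.

### 1.1 Literature review

Staircase noise is optimal for scalar queries under pure DP [4]. Noise built from dilates of a convex body is standard for vector queries [5, 6]. These analyses use the shape of the neighborhood, which is arbitrary here.

The usual way to remove $\delta$ is to mix in a uniform answer, at a cost that grows with the number of answers [7, 8]. Lin et al. [9] extend this approach to continuous outputs, and Fitzsimons [10] repairs a particular transcript distribution to obtain pure DP. Dixit et al. [11] connect privacy with testing the Lipschitz property.

DP bounds guessing leakage [12, 13], whose worst case over priors is maximal leakage [14]. Small leakage does not imply pure DP for any finite $\epsilon$. To our knowledge, the converse after a small repair, given below, has not appeared before.

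Our main tool comes from the sumset inequalities of Plünnecke and Ruzsa [15, 16]. Lemma 2 is Petridis's minimal-subset argument [17], written for functions; pointwise maxima also replace sumsets in [18]. The exchange step in Lemma 3 is the idea behind the sampling lemma of Gärtner and Welzl [19].

### 1.2 Paper contributions

- **Removal of shared budgets.** Theorem 1 converts any slack shared by all shifts into a change in total variation.
- **Exact constants.** Theorem 2 shows that the conversion to pure DP is optimal for all parameters. Proposition 1 shows that both sharing and commutativity are needed.
- **Consequences for noise design.** Section 3.2 bounds what the MILP of [1] can gain from $\delta$, converts leakage into privacy, and characterizes the optimal budget by a one-step quantity.
- **Vector queries.** Theorem 3 gives explicit joint noise whose budget is optimal up to an additive constant.

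### 1.3 Notation

Answers lie in a finite abelian group $G$, such as $\mathbb Z_{n+1}$ or a product of cyclic groups. The set $\mathcal M\subseteq G$ contains the differences between answers on neighboring datasets, and $\mathcal B=\mathcal M\cup\{0\}$. The $r$-fold sumset of $\mathcal B$ is $r\mathcal B$.

For $h:G\to[0,\infty)$, put $\|h\|=\sum_\eta h(\eta)$. Pointwise maximum and minimum are $\vee$ and $\wedge$, and $x_+=\max(x,0)$. The total variation distance between PMFs is $d(f,g)=\|(f-g)_+\|$. Throughout, $\lambda=e^\epsilon$ and $\lambda_0=e^{\epsilon_0}$.

## 2 Preliminaries

The mechanism publishes $q+\eta$, where $q$ is the true answer and $\eta\sim f$.

**Definition 1.** The PMF $f$ is *$(\epsilon,\delta)$-DP* if, for every $\mu\in\mathcal M$,
$$D_\mu(f):=\sum_\eta\big(f(\eta)-\lambda f(\eta+\mu)\big)_+\le\delta .$$
It is *$(\epsilon,\delta)$-PDP* if, for every $\mu\in\mathcal M$, the set $\{\eta:f(\eta)>\lambda f(\eta+\mu)\}$ has probability at most $\delta$. For $\delta=0$ both notions are called *$\epsilon$-DP*.

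PDP implies DP with the same parameters. Conversely, as is standard (cf. [20]),
$$(\epsilon,\delta)\text{-DP}\ \Longrightarrow\ (\epsilon+\ln2,\,2\delta)\text{-PDP},\tag{1}$$
because $f(\eta)>2\lambda f(\eta+\mu)$ gives $f(\eta)<2\big(f(\eta)-\lambda f(\eta+\mu)\big)$.

### 2.1 Shared allowances

**Definition 2.** A pair $y,z:G\to[0,\infty)$ is an *allowance for $f$ at level $(\epsilon_0,\delta_0)$* if, for every $\mu\in\mathcal M$,
$$\sum_\eta\big(f(\eta)-\lambda_0f(\eta+\mu)-y(\eta)-z(\eta+\mu)\big)_+\le\delta_0.\tag{2}$$

Here $y$ excuses masses that are too large, and $z$ supplements masses that are too small. The same $y$ and $z$ serve all shifts. Only $\delta_0$ may be spent separately by each shift.

**Definition 3.** The *cover size* $K_\delta(f)$ is the minimum of $1+\|z\|$ over allowances $(0,z)$ at level $(0,\delta)$.

In particular,
$$K_0(f)=\sum_{x\in G}\max_{\mu\in\mathcal B}f(x-\mu).$$
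Thus $\ln K_0(f)$ is the maximal leakage [14] to an observer who knows that the answer lies in a given translate of $\mathcal B$. Taking $z=(\lambda-1)f$ shows that
$$f\text{ is }(\epsilon,\delta)\text{-DP}\ \Longrightarrow\ K_\delta(f)\le e^\epsilon.\tag{3}$$

### 2.2 A packing bound

The *magnification ratio* [16] of a nonempty set $A$ is
$$m(A,\mathcal B)=\min_{\emptyset\ne S\subseteq A}\frac{|S+\mathcal B|}{|S|}.$$
The following two facts are standard.

**Lemma 1.**

(a) If $g$ is $\epsilon$-DP, then $g(A)\le\lambda^r/m(A,r\mathcal B)$ for all $r\ge1$.

(b) $m(A_1\times A_2,\mathcal B_1\times\mathcal B_2)=m(A_1,\mathcal B_1)\,m(A_2,\mathcal B_2)$.

*Proof.* (a) For $u>0$, let $S_u=\{\eta\in A:g(\eta)>u\}$. Then $S_u+r\mathcal B\subseteq\{\lambda^rg>u\}$, so $m(A,r\mathcal B)|S_u|\le|\{\lambda^rg>u\}|$. Integrate over $u$.

(b) Product sets give "$\le$". Conversely, adding $\mathcal B_1\times\{0\}$ to $S\subseteq A_1\times A_2$ enlarges each row by a factor of at least $m(A_1,\mathcal B_1)$. The columns of the result still lie in $A_2$. Adding $\{0\}\times\mathcal B_2$ therefore enlarges each of them by a factor of at least $m(A_2,\mathcal B_2)$. ∎

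## 3 Optimal Repair of Additive Noise

### 3.1 Arbitrary neighborhoods

**Theorem 1.** Let $0\le\epsilon_0<\epsilon$, and let $(y,z)$ be an allowance for a PMF $f$ at level $(\epsilon_0,\delta_0)$. Put
$$\Delta=\frac{e^\epsilon\|y\|+\|z\|}{e^\epsilon-e^{\epsilon_0}}.$$

(a) If $\delta_0=0$, there is an $\epsilon$-DP PMF $g$ with $d(f,g)\le\Delta$.

(b) If $\delta>\delta_0>0$, there is an $(\epsilon,\delta)$-DP PMF $g$ with $d(f,g)\le\dfrac{\delta}{\delta-\delta_0}\,\Delta$.

*Proof.* See Appendix A. ∎

The proof discards the part of $f$ that expands too quickly and builds a staircase around the rest. The privacy guarantee belongs to $g$, which must be used in place of $f$. The closest such $g$ can be computed by a linear program of size polynomial in $|G|$.

**Theorem 2.** Fix $0\le\epsilon_0<\epsilon$ and $\gamma,\kappa\ge0$. Consider all moduli $n+1$, all symmetric $\mathcal M\subseteq\mathbb Z_{n+1}$, and all PMFs $f$ having an allowance at level $(\epsilon_0,0)$ with $\|y\|\le\gamma$ and $\|z\|\le\kappa$. Over these choices,
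$$\sup\ \min_{g\ \epsilon\text{-DP}}d(f,g)=\min\Big\{1,\ \frac{e^\epsilon\gamma+\kappa}{e^\epsilon-e^{\epsilon_0}}\Big\}.$$

*Proof.* See Appendix B. ∎

The next statement shows that the two structural assumptions cannot be dropped.

**Proposition 1.** Fix $\epsilon,\delta,\xi>0$. In each setting below, there are a shift set and a set $A$ such that every $\epsilon$-DP PMF has $g(A)\le\xi$.

(a) The group is cyclic, and the uniform PMF on $A$ is $(0,\delta)$-PDP.

(b) The group is finite and noncommutative, with $\eta+\mu$ read as $\eta\mu$. The uniform PMF on $A$ has an allowance $(y,0)$ at level $(0,0)$ with $\|y\|\le\delta$.

*Proof.* See Appendix C. ∎

### 3.2 Consequences for noise design

#### 3.2.1 A single exceptional set

**Corollary 1.** Suppose that $f(\eta)\le e^{\epsilon_0}f(\eta+\mu)$ for all $\mu\in\mathcal M$ and all $\eta$ outside a set $E$ with $f(E)\le\delta$. Then, for every $\epsilon>\epsilon_0$, the PMF $f$ is within
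$$\min\Big\{1,\ \frac{\delta}{1-e^{\epsilon_0-\epsilon}}\Big\}$$
of an $\epsilon$-DP PMF. No smaller bound holds for all moduli and neighborhoods.

*Proof.* Apply Theorem 1(a) with $y=f\mathbf 1_E$ and $z=0$. Sharpness is shown at the end of Appendix B. ∎

**Remark 1.** Corollary 1 applies to every feasible point of the MILP as printed in [1]. For distortions in $[0,1]$, its optimum at $(\epsilon_0,\delta)$ is therefore at least the pure optimum at $\epsilon_0+\ln2$, minus $2\delta$.

PDP itself can do much better. Take $A$ from Proposition 1(a) with $\epsilon=\epsilon_0+\ln 2$, and use the distortion $\mathbf 1[\eta\notin A]$. The PDP optimum is $0$, while the MILP optimum is at least $1-2\delta-\xi$. To optimize over all PDP noise, the auxiliary variables must also be indexed by $\mu$.

**Corollary 2.** For $\epsilon>\epsilon_0$, every $(\epsilon_0,\delta)$-DP PMF is within $|\mathcal M|\,\delta/(e^\epsilon-e^{\epsilon_0})$ of an $\epsilon$-DP PMF, whatever the size of $G$.

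*Proof.* Apply Theorem 1(a) with $y=0$ and $z(x)=\sum_\mu(f(x-\mu)-\lambda_0f(x))_+$. ∎

#### 3.2.2 Leakage and the optimal budget

The case $\epsilon_0=0$, $y=0$ of Theorems 1 and 2 gives a converse to (3).

**Corollary 3.** For $\epsilon>0$, a PMF with $\ln K_0(f)\le\mathcal L$ is within $\min\{1,(e^{\mathcal L}-1)/(e^\epsilon-1)\}$ of an $\epsilon$-DP PMF. No smaller bound holds for all moduli and neighborhoods.

Now fix distortions $\rho_\eta\in[0,1]$ and a target $\bar\rho\ge\min_\eta\rho_\eta$. Let $\epsilon^\star(\bar\rho,\delta)$ be the infimum of the $\epsilon$ for which some $(\epsilon,\delta)$-PDP PMF has expected distortion at most $\bar\rho$.

**Corollary 4.** Let $K^\star$ be the minimum of $K_\delta(f)$ over PMFs with expected distortion at most $\bar\rho$. For every $\beta\in(0,1)$,
$$\epsilon^\star(\bar\rho+\beta,4\delta)-\ln\frac4\beta\ \le\ \ln K^\star\ \le\ \epsilon^\star(\bar\rho,\delta).$$

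*Proof.* The right inequality is (3). For the left, apply Theorem 1 to a minimizer, with $\epsilon_0=0$, $\delta_0=\delta$ and $\lambda=2K^\star/\beta$. This gives an $(\epsilon,2\delta)$-DP PMF within distance $2(K^\star-1)/(\lambda-1)\le\beta$. Then use (1). ∎

Cover sizes can be bounded using the Rényi divergence $\mathsf D_\alpha$ of order $\alpha>1$. Define the radius
$$R_\alpha(f)=\min_{p}\max_{\mu\in\mathcal B}\mathsf D_\alpha\big(f(\cdot-\mu)\,\|\,p\big),$$
where $p$ ranges over PMFs.

**Corollary 5.** For $\beta,\delta\in(0,1)$, every PMF $f$ is within $\beta$ of an $(\epsilon,2\delta)$-DP PMF with
$$\epsilon=R_\alpha(f)+\frac{\ln(1/\delta)}{\alpha-1}+\ln\frac3\beta .$$

*Proof.* Let $p$ attain the minimum, and put $T=e^{R_\alpha(f)}\delta^{-1/(\alpha-1)}\ge1$. By Markov's inequality, each $f(\cdot-\mu)$ gives probability at most $\delta$ to the set where it exceeds $Tp$. Hence $(0,Tp)$ is an allowance at level $(0,\delta)$. Theorem 1(b) with $\lambda=3T/\beta$ gives distance at most $2T/(\lambda-1)\le\beta$. ∎

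The usual conversion from Rényi DP [21] corresponds to the choice $p=f$. After repair any center $p$ may be used, and the radius is finite even when $f$ has zeros.

#### 3.2.3 Vector queries

Let entry $i$ of a $k$-entry query take values in $G_i$, with shifts $\mathcal B_i\ni0$ and a nonempty set $A_i$ of acceptable errors. One record may affect all entries, so $\mathcal B=\prod_i\mathcal B_i$. Let $S_i\subseteq A_i$ attain $m(A_i,\mathcal B_i)$, and put $K=\prod_i m(A_i,\mathcal B_i)$.

**Theorem 3.** Let $\beta\in(0,1)$. The infimum $\epsilon_\beta$ of the pure budgets at which all $k$ errors can be acceptable with probability at least $1-\beta$ satisfies
$$\ln K+\ln(1-\beta)\ \le\ \epsilon_\beta\ \le\ \ln\Big(1+\frac{K-1}\beta\Big)\ \le\ \ln K+\ln\frac1\beta.$$
For $K>1$, the following noise works with $\lambda=1+(K-1)/\beta$:

1. Draw a secret integer $r\ge0$ with probability proportional to $\lambda^{-r}\prod_i|S_i+r\mathcal B_i|$.
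2. Draw each $\eta_i$ independently and uniformly from $S_i+r\mathcal B_i$.

*Proof.* See Appendix D. ∎

Thus $k$ scalar problems replace a program with $\prod_i|G_i|$ unknown masses. When all the sets are intervals, this noise is a discrete form of the mechanism in [6].

## 4 Numerical Results

The values below are evaluations of closed formulas.

First take $n+1=2^{32}$, $\mathcal M=\{\pm1,\dots,\pm50\}$, and any $(1,10^{-8})$-DP noise. Corollary 2 gives $1.1$-DP noise within distance $3.5\times10^{-6}$. The general-purpose mixing weight $\delta|G|/(e^\epsilon-1+\delta|G|)$ of [8] exceeds $0.95$.

Next take $k$ counts with $\mathcal B_i=\{-1,0,1\}$, $A_i=\{-2,\dots,2\}$ and $\beta=0.05$. For moduli of at least $7$, each magnification ratio is $7/5$. Table 1 compares Theorem 3 with independent two-sided geometric noise in the limit of large moduli. The latter needs the budget $k\ln(1/x)$, where $(1-2x^3/(1+x))^k=0.95$.

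**Table 1.** Pure budget for keeping all $k$ errors within $\pm2$ with probability $0.95$.

| $k$ | Lower bound | Noise of Theorem 3 | Independent geometric |
|---|---|---|---|
| 10 | 3.31 | 6.33 | 19.4 |
| 100 | 33.59 | 36.65 | 274 |
| 1000 | 336.42 | 339.47 | 3514 |

## 5 Conclusions and Future Work

For modulo noise, a failure budget shared by all neighbors can be exchanged for a change in total variation. We found the exact worst-case rate of exchange, and it does not depend on the query. Any larger benefit from $\delta$ requires different neighbors to fail on different noise values.

Our sharpness result concerns repair to pure DP. We do not know whether the factor $\delta/(\delta-\delta_0)$ in Theorem 1(b) is necessary. It is also open how to sample the repaired noise efficiently for long vectors outside the setting of Theorem 3.

## Appendix

### A Proof of Theorem 1

Define the damped shift $(\tau_\mu h)(x)=h(x-\mu)/\lambda_0$. Given weights $w_\mu>0$, let $C\subseteq\mathcal M$ contain each $\mu$ independently with probability $w_\mu/(1+w_\mu)$. For $h\ge0$ and a parameter $t>0$, put
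$$T_Ch=h\vee\bigvee_{\mu\in C}\tau_\mu h,\qquad N(h)=\mathbb E\|T_Ch\|-\|h\|,\qquad F(h)=N(h)-t\|h\|.$$
A *copy* of a function is a positive multiple of one of its translates.

**Lemma 2.** Let $s\ge0$, and suppose that $F(s)\le F(s')$ whenever $0\le s'\le s$. Then $F(h\vee\hat s)\le F(h)$ for every $h\ge0$ and every copy $\hat s$ of $s$.

*Proof.* We have $T_C(h\vee h')=T_Ch\vee T_Ch'$ and $T_C(h\wedge h')\le T_Ch\wedge T_Ch'$. Since $\|h\vee h'\|+\|h\wedge h'\|=\|h\|+\|h'\|$, it follows that
$$F(h\vee h')+F(h\wedge h')\le F(h)+F(h').$$
The functional $F$ is positively homogeneous. Because $G$ is abelian, $T_C$ commutes with translations, so $F$ is also translation invariant. Hence $\hat s$ inherits the minimality of $s$, and $F(\hat s)\le F(h\wedge\hat s)$. Now take $h'=\hat s$ above. ∎

**Lemma 3.** For all $h,\psi\ge0$,
$$\sum_\mu w_\mu\,\mathbb E\|(\tau_\mu h-T_Ch)_+\|\ \le\ N(h)\ \le\ \|\psi\|+\sum_\mu w_\mu\|(\tau_\mu h-h-\psi)_+\|.$$

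*Proof.* The right inequality follows from $\Pr(\mu\in C)\le w_\mu$ and
$$T_Ch\le h+\psi+\sum_{\mu\in C}(\tau_\mu h-h-\psi)_+.$$

For the left, let $V_\mu=(\tau_\mu h-T_{C\setminus\{\mu\}}h)_+$. This function is independent of the event $\mu\in C$, and $(\tau_\mu h-T_Ch)_+=\mathbf 1[\mu\notin C]\,V_\mu$. Since $w_\mu\Pr(\mu\notin C)=\Pr(\mu\in C)$, the left side equals $\mathbb E\|\sum_{\mu\in C}V_\mu\|$. At each point, $V_\mu>0$ for at most one $\mu\in C$, because such a $\mu$ is the unique maximizer there. For that $\mu$ we have $V_\mu\le T_Ch-h$. ∎

Fix $L>0$ and put $c=1+1/L$. We prove that there is an $(\epsilon,\delta)$-DP PMF within distance $c\Delta$ of $f$, where $\delta=(1+L)\delta_0$. Part (b) is the choice $L=\delta/\delta_0-1$. Part (a) follows by letting $L\to\infty$, since the $\epsilon$-DP PMFs form a compact set.

Replacing $y$ by $y\wedge f$ preserves (2) and does not increase $\Delta$. We may therefore assume $f_1:=f-y\ge0$.

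**Step 1: normalization.** It suffices to find $h:G\to[0,1]$ with
$$\|(f-h)_+\|\le c\Delta,\qquad\|(h-f)_+\|\le c\Delta,\qquad D_\mu(h)\le\delta\quad(\mu\in\mathcal M).\tag{4}$$
If $\|h\|\le1$, add a constant to obtain a PMF $g\ge h$, and use the first inequality. Otherwise take $g=h/\|h\|\le h$, and use the second. Neither operation increases any $D_\mu$.

**Step 2: multipliers.** The left sides in (4) are continuous and convex on $[0,1]^G$. By the minimax theorem, it suffices to satisfy each nonnegative combination of these constraints separately. By continuity, strictly positive combinations are enough. So fix $a,b,v_\mu>0$, scaled so that $a+b=1$. We must find $h$ with
$$J(h):=a\|(f-h)_+\|+b\|(h-f)_+\|+\sum_\mu v_\mu D_\mu(h)\ \le\ c\Delta+\delta\sum_\mu v_\mu.\tag{5}$$
Set
$$\theta=\lambda/\lambda_0,\qquad w_\mu=L(\lambda-\lambda_0)v_\mu,\qquad t=a(\theta-1)/c.$$
Then
$$\theta-1-t=(\theta-1)(b+1/L)/c>0.\tag{6}$$

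**Step 3: a slowly expanding part of $f$.** Let $s$ minimize the continuous function $F$ over $0\le s\le f_1$. From $F(s)\le F(f_1)$ we get
$$t\|f_1-s\|+N(s)\le N(f_1).\tag{7}$$
Let $C_1,C_2,\dots$ be independent and distributed as $C$. Define $s_0=s$ and $s_{r+1}=T_{C_{r+1}}s_r$. These functions take values in $[0,1]$, because $\lambda_0\ge1$.

Each $s_{r+1}$ dominates $s_r$ and is the maximum of finitely many copies of $s$. Adjoining those copies to $s_r$ one at a time, Lemma 2 gives $F(s_{r+1})\le F(s_r)$. Put
$$\nu_r=\mathbb EN(s_r)=\mathbb E\|s_{r+1}-s_r\|.$$
Taking expectations gives $\nu_{r+1}\le(1+t)\nu_r$, so $\nu_r\le(1+t)^rN(s)$.

**Step 4: the staircase.** Define
$$h=(1-\theta^{-1})\sum_{r\ge0}\theta^{-r}\,\mathbb Es_r=s+\sum_{r\ge0}\theta^{-r-1}\,\mathbb E(s_{r+1}-s_r).$$
Then $s\le h\le1$, and
$$\sigma:=\|h-s\|=\sum_{r\ge0}\theta^{-r-1}\nu_r\le\frac{N(s)}{\theta-1-t}.\tag{8}$$
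We have $D_\mu(h)=\lambda_0\|(\tau_\mu h-\theta h)_+\|$ and $\theta h\ge(1-\theta^{-1})\sum_r\theta^{-r}\mathbb Es_{r+1}$. By convexity,
$$D_\mu(h)\le\lambda_0(1-\theta^{-1})\sum_{r\ge0}\theta^{-r}\,\mathbb E\|(\tau_\mu s_r-s_{r+1})_+\|.$$
Apply the left inequality of Lemma 3 conditionally on $s_r$. This gives
$$\sum_\mu w_\mu D_\mu(h)\le\lambda_0(1-\theta^{-1})\sum_r\theta^{-r}\nu_r=(\lambda-\lambda_0)\sigma,$$
that is, $\sum_\mu v_\mu D_\mu(h)\le\sigma/L$.

**Step 5: the total cost.** Since $s\le f\wedge h$, we have $\|(f-h)_+\|\le\|y\|+\|f_1-s\|$ and $\|(h-f)_+\|\le\sigma$. Using (8), (6) and then (7),
$$\begin{aligned}J(h)&\le\|y\|+a\|f_1-s\|+(b+1/L)\sigma\\&\le\|y\|+\frac c{\theta-1}\big(t\|f_1-s\|+N(s)\big)\\&\le\|y\|+\frac{c\lambda_0}{\lambda-\lambda_0}N(f_1).\end{aligned}$$
Take $\psi=y+z/\lambda_0$. Condition (2) says exactly that $\|(\tau_\mu f_1-f_1-\psi)_+\|\le\delta_0/\lambda_0$. The right inequality of Lemma 3 therefore yields
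$$\lambda_0N(f_1)\le\lambda_0\|y\|+\|z\|+L(\lambda-\lambda_0)\,\delta_0\sum_\mu v_\mu .$$
Substitute this, and use $\|y\|\le c\|y\|$ and $cL=1+L$. The result is (5). ∎

### B Proof of Theorem 2

The upper bound is Theorem 1(a). For the lower bound, decrease $\gamma$ and $\kappa$ if necessary so that $\Delta:=(\lambda\gamma+\kappa)/(\lambda-\lambda_0)$ equals the claimed value. Fix $\xi>0$.

**The group.** Take $\epsilon_1>\epsilon$ and positive integers $R,r,k$, all to be chosen below. Put $\lambda_1=e^{\epsilon_1}$ and $\ell=\lceil2k/\epsilon_1\rceil$. Let $G$ be the product of $k$ cyclic groups of distinct prime orders exceeding $\ell+2(R+r)$. It is cyclic by the Chinese remainder theorem. Put
$$\mathcal B=\{-1,0,1\}^k,\qquad A_j=\{1-j,\dots,\ell+j\}^k.$$
For fixed $j\le R+r$, we have $|A_j|/|A_0|\to\lambda_1^j$ as $k\to\infty$.

**A truncated staircase.** Let $\phi$ equal $1$ on $A_0$, equal $\lambda_0^{-j}$ on $A_j\setminus A_{j-1}$ for $1\le j\le R$, and vanish elsewhere. Put $f_*=\phi/\|\phi\|$.

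The inequality $f_*(\eta)\le\lambda_0f_*(\eta+\mu)$ can fail only when $\eta\in E:=A_R\setminus A_{R-1}$ and $\eta+\mu\in E':=A_{R+1}\setminus A_R$. Hence both $(y_*,0)$ and $(0,z_*)$ are allowances at level $(\epsilon_0,0)$, where
$$y_*=\lambda_0^{-R}\mathbf 1_E/\|\phi\|,\qquad z_*=\lambda_0^{-R}\mathbf 1_{E'}/\|\phi\|.$$
As $k\to\infty$,
$$\|y_*\|\to\frac{(1-1/\lambda_1)(\lambda_1/\lambda_0)^R}{1+(1-1/\lambda_1)\sum_{j=1}^R(\lambda_1/\lambda_0)^j},\qquad\frac{\|z_*\|}{\|y_*\|}\to\lambda_1.$$
The first limit tends to $1-\lambda_0/\lambda_1$ as $R\to\infty$. Choose $\epsilon_1$ close to $\epsilon$, and then $R$ large, so that for all large $k$,
$$\|y_*\|\le(1+\xi)\frac{\lambda-\lambda_0}\lambda,\qquad\|z_*\|\le(1+\xi)(\lambda-\lambda_0).$$

**Private noise puts little mass on $A_R$.** Every finite nonempty $S\subset\mathbb Z$ satisfies $|S+\{-r,\dots,r\}|\ge|S|+2r$, and our primes exclude wrap-around. By Lemma 1, every $\epsilon$-DP PMF has
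$$g(A_R)\le\lambda^r\Big(1+\frac{2r}{\ell+2R}\Big)^{-k}.$$
The right side tends to $(\lambda/\lambda_1)^r$ as $k\to\infty$. Choose $r$, and then $k$, so that it is at most $\xi$.

**Mixing.** Let $U$ be uniform on $G$, and set
$$p_1=\frac{\lambda\gamma}{(1+\xi)(\lambda-\lambda_0)},\qquad p_2=\frac{\kappa}{(1+\xi)(\lambda-\lambda_0)},$$
$$f=(p_1+p_2)f_*+(1-p_1-p_2)U.$$
Then $(p_1y_*,p_2z_*)$ is an allowance for $f$ within the prescribed sizes. For every $\epsilon$-DP PMF $g$,
$$d(f,g)\ge f(A_R)-g(A_R)\ge\frac\Delta{1+\xi}-\xi.$$
Letting $\xi\to0$ proves the theorem.

For the sharpness of Corollary 1 with $\delta>0$, take $\kappa=0$ and $\gamma<\delta$. All violations of $f$ start in $E$, and $f(E)\le\gamma+|E|/|G|\le\delta$ once the primes are large enough. Let $\gamma\uparrow\delta$. ∎

### C Proof of Proposition 1

Fix an integer $\ell\ge1/\delta$, and write $\mathbf u_i$ for unit vectors.

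(a) Let $G$ be a product of $k$ cyclic groups of distinct prime orders exceeding $\ell$. Take $\mathcal M=\{\pm\mathbf u_1,\dots,\pm\mathbf u_k\}$ and $A=\{1,\dots,\ell\}^k$. Each shift moves a fraction $1/\ell$ of $A$ outside $A$, so the uniform PMF on $A$ is $(0,\delta)$-PDP.

Let $g$ be $\epsilon$-DP, and let $E_i$ be the set where the first $i$ coordinates lie in $\{1,\dots,\ell\}$. Setting coordinate $i$ to zero maps $E_i$ into $E_{i-1}\setminus E_i$. This map is $\ell$-to-one and uses at most $\ell$ shifts. Therefore $g(E_{i-1})\ge(1+\lambda^{-\ell}/\ell)\,g(E_i)$, and
$$g(A)\le(1+\lambda^{-\ell}/\ell)^{-k}\le\xi$$
for large $k$.

(b) Take integers $Q>\lambda$ and $P>\ell$. The lamplighter group $\mathbb Z_Q\wr\mathbb Z_P$ consists of pairs $(v,i)$, with $v\in\mathbb Z_Q^{P}$ indexed by $\mathbb Z_P$ and $i\in\mathbb Z_P$. For $a\in\mathbb Z_Q$, right multiplication by $\mu_a=(a\mathbf u_0,1)$ sends $(v,i)$ to $(v+a\mathbf u_i,i+1)$. Let $\mathcal M$ consist of these $Q$ elements.

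Let $A$ contain the pairs for which both $i$ and the support of $v$ lie in $\{0,\dots,\ell-1\}$. A shift leaves $A$ only from the set $\{i=\ell-1\}$, which is a fraction $1/\ell$ of $A$. This gives the required $y$.

From any $\eta$, the $Q^P$ sequences of $P$ shifts lead to distinct elements. So an $\epsilon$-DP PMF satisfies $Q^P\lambda^{-P}g(\eta)\le1$. Hence $g(A)\le\ell Q^\ell(\lambda/Q)^P\le\xi$ for large $P$. ∎

### D Proof of Theorem 3

Put $A=\prod_iA_i$ and $S=\prod_iS_i$. By Lemma 1(b), $m(A,\mathcal B)=K$, and $S$ attains this minimum. Lemma 1(a) gives $1-\beta\le\lambda/K$, which is the lower bound.

If $K=1$, then $S+\mathcal B=S$, and the uniform PMF on $S$ is $0$-DP.

If $K>1$, the stated noise has PMF $g$ proportional to $\sum_{r\ge0}\lambda^{-r}\mathbf 1_{S+r\mathcal B}$. It is $\epsilon$-DP because $\eta\in S+r\mathcal B$ implies $\eta+\mu\in S+(r+1)\mathcal B$.

Petridis's theorem [17] states that if $|S+\mathcal B|=K|S|$ and no nonempty subset of $S$ has a smaller ratio, then $|S+r\mathcal B|\le K^r|S|$ for all $r$. Since $\lambda>K$,
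$$g(A)\ge g(S)=\frac{|S|\sum_r\lambda^{-r}}{\sum_r\lambda^{-r}|S+r\mathcal B|}\ge\frac{1-K/\lambda}{1-1/\lambda}=1-\beta.\qquad∎$$
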